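# Wyner's Common Information Can Be Almost Linear in the Feature Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several information measures of a pair $(X,Y)$ can be computed from the $K$-dimensional features in its modal decomposition. We ask how large Wyner's common information can be for a given $K$, over arbitrary finite alphabets, and show that the answer is $K^{1+o(1)}$. It is always $O(K\log K)$. It reaches $K^{1-o(1)}$ for pairs with $\pm1$-valued features and mutual information below $0.001$ bits, whereas the examples previously known to us have order $\sqrt K$. The same construction gives nonnegative matrices of rank at most $K$ whose supports are dense but contain only rectangles of density $2^{-K^{1-o(1)}}$.

## I. Introduction

Xu and Zheng [1] showed that several information measures are unchanged when the data are replaced by sufficient features. These include mutual information, the Gács–Körner and Wyner common informations, and the information bottleneck. They suggest using the features from the modal decomposition, whose dimension $K$ can be far smaller than the alphabets. Mutual information, Gács–Körner common information and the bottleneck curve are all at most $\log(K+1)$. This leaves a question about Wyner's measure [2]: how much common information can $K$-dimensional features carry?

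Wyner's common information is at most the logarithm of the nonnegative rank of the joint distribution [3], [4], but that rank is unbounded even for $K=2$. In the other direction, consider the distribution proportional to $(|x\cap y|-n/4)^2$ on pairs of subsets of an $n$-set, with $4\mid n$. It has $K=O(n^2)$, and its common information is $\Omega(n)$ by the Frankl–Rödl theorem [5]. Bounds based on unique disjointness [6], [7] have the same quadratic loss, and we know of no earlier example beyond order $\sqrt K$. For nonnegative rank, this loss was removed by counting [8] and later by explicit constructions [9], [10]. Those results bound a larger quantity from below, so they give no lower bound on common information.

We prove that the correct exponent is $1$. The lower bound uses only the support of the distribution. It therefore also raises the rectangle covering bound for $0/1$ polytopes of dimension at most $K$ from $2^{\Omega(\sqrt K)}$ [7], the best we know of, to $2^{K^{1-o(1)}}$.

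## II. Preliminaries and Notations

Alphabets are finite, logarithms are binary, and $[n]\triangleq\{1,\dots,n\}$. The density of a subset is its probability under the uniform distribution. We write $\operatorname{wt}$ for Hamming weight.

### A. Feature Dimension and Common Information

The modal decomposition [11] of a pair with positive marginals is
$$\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}=1+\sum_{i=1}^K\sigma_i f_i^*(x)g_i^*(y).$$
Here $\sigma_i\in(0,1]$, and the $f_i^*$ and the $g_i^*$ are centered and orthonormal. We call $K$ the *feature dimension*. The matrix $P_{X,Y}$ has rank $K+1$. Jensen's inequality gives
$$I(X;Y)\le\log\Big(1+\sum_i\sigma_i^2\Big)\le\log(K+1),$$
and $I(X;Y)$ bounds both the Gács–Körner common information and the bottleneck curve.

Wyner's common information is
$$C(X,Y)\triangleq\min_{W:\,X-W-Y}I(W;X,Y).$$
Let $C^*(K)$ be its supremum over all pairs of feature dimension at most $K$.

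### B. Fourier Analysis

Let $q=2^{12}$, $\mathbb F=\mathbb F_q$, and $\chi(a)=(-1)^{\operatorname{Tr}a}$, with the trace taken to $\mathbb F_2$. "Linear" means $\mathbb F$-linear. Since the characteristic is $2$, addition and subtraction coincide.

The characters of a finite $\mathbb F$-space are the functions $\chi\circ\zeta$ with $\zeta$ a linear functional. For a real function $a$ and a distribution $\Gamma$, put
$$\hat a(\zeta)\triangleq\mathbb E_x[a(x)\chi(\zeta(x))],\qquad \hat\Gamma(\zeta)\triangleq\mathbb E_{h\sim\Gamma}[\chi(\zeta(h))].$$
Norms and unspecified averages use the uniform distribution.

## III. Main Results

### A. An Upper Bound Independent of the Alphabets

The feature dimension alone bounds the common information. Section V-A gives the proof.

**Theorem 1.** *For every $K$, $\;C^*(K)\le 2(K+1)\log(4K+4)+2$.*

### B. An Almost Linear Lower Bound

Our main result shows that the exponent in Theorem 1 cannot be lowered, even for weakly dependent pairs. Section V-B gives the proof.

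**Theorem 2.** *For every $\epsilon>0$ and all sufficiently large $K$, there is a pair $(X,Y)$ with uniform marginals, feature dimension at most $K$, and $\pm1$-valued features $f_i^*,g_i^*$, such that*
$$I(X;Y)<10^{-3}\quad\text{and}\quad C(X,Y)\ge K^{1-\epsilon}.$$
*Consequently, $C^*(K)=K^{1+o(1)}$.*

### C. Supports of Low-Rank Distributions

Theorem 2 follows from the next statement, which is proved in Section V-C.

**Theorem 3.** *For every $\epsilon>0$ and all sufficiently large $K$, there are a finite $\mathbb F$-space $V$ and a function $F:V\to\mathbb Z_{\ge0}$ such that:*

1. *$F$ has at most $K$ nonzero Fourier coefficients;*
2. *$0<\max F\le(1+2^{-11})\,\mathbb E[F]$;*
3. *$F$ has a zero in $\mathcal A_1+\mathcal A_2$ whenever $\mathcal A_1,\mathcal A_2\subseteq V$ both have density at least $2^{-K^{1-\epsilon}}$.*

More than half of the entries of the matrix $F(x+y)$ are nonzero, so covering its support takes $2^{K^{1-o(1)}}$ rectangles. Each column is a nonnegative affine function of the feature vector $(f_i^*(x))_i$. The matrix is thus the slack matrix of valid inequalities for a polytope with $\pm1$ vertices in dimension at most $K$. For such polytopes, $2^K$ rectangles always suffice.

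## IV. Discussions

Theorem 2 limits how far features can be compressed in a separable design. For its pairs, constant features already give the mutual information within $0.001$ bits. However, $C(s(X),t(Y))\le H(s(X))$. Features that retain a constant fraction of Wyner's common information must therefore carry $K^{1-o(1)}$ bits.

The function in Theorem 3 is essentially the weight of a long vector minus a threshold $T$. Each coordinate of that vector depends on a bounded number of linear forms of the input, which keeps the rank small. Whenever the weight is at most $T$, the input is forced to contain a certificate that *the weight of this same vector* is exactly $T$. This gives nonnegativity without squaring, which is the source of the quadratic loss in the earlier examples.

Several ingredients come from earlier work.

- The certificate is in the spirit of fully linear PCPs [12]. Gavinsky [13] used these in communication complexity, and Wang and Wu [14] used them to exclude large monochromatic rectangles. Their Boolean functions have cheap randomized protocols, whereas we need small exact rank.
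- We use multiplication on algebraic curves [15], reverse multiplication-friendly embeddings [16], and permutation routing as in short PCPs [17].
- Extending low-degree parts of functions from a code to a larger space also appears in [10].
- The peeling in Theorem 1 resembles the dyadic decomposition of Li and El Gamal [18].

The lower bound is asymptotic, with very large constants, and it relies on exact conditional independence. We do not determine whether $C^*(K)=\Theta(K)$.

## V. Proofs

We use the following known results.

**Lemma 1** ([5, Theorem 1.4]). *There is $\kappa>0$ with the following property. Let $l$ be an integer with $n/8\le l\le n/4$. If $\mathcal F_1,\mathcal F_2$ are families of subsets of $[n]$ and $|x\cap y|\ne l$ for all $x\in\mathcal F_1$, $y\in\mathcal F_2$, then $|\mathcal F_1||\mathcal F_2|\le2^{(2-\kappa)n}$.*

**Lemma 2** (bounded differences [19]). *Two subsets of $\mathbb F^N$ of density at least $\alpha$ contain points at Hamming distance at most $\sqrt{2N\ln(1/\alpha)}$.*

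**Lemma 3** ([20]; [21, Corollary 5.2.10] and Riemann–Roch). *There are function fields over $\mathbb F$ whose genera $g$ tend to infinity with bounded consecutive ratios, each with more than $50g$ rational places. Each has places of every degree at least $4g+3$.*

*For a rational place $P_\infty$, put $L(d)\triangleq\mathcal L(dP_\infty)$. The zeros of a nonzero element of $L(d)$ have total degree at most $d$. Evaluation of $L(d)$ at any set of other places of total degree at most $d-2g+1$ is surjective.*

**Lemma 4** (Beneš routing [22]). *Every permutation of $[g]^m$ is a product of $2m-1$ permutations, each of which moves points only along one axis.*

**Lemma 5** (fast polynomial arithmetic [23, Chapters 8–10]). *Given at most $\Delta$ pairs $(e_i,a_i)$ in a field, the sums $\sum_ie_ia_i^j$ for $0\le j<\Delta$ can be computed with $\Delta\log^{O(1)}\Delta$ additions and multiplications.*

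These sums are the coefficients of $\sum_ie_i/(1-a_iX)$. One adds the fractions in a balanced tree and inverts the denominator by Newton iteration.

### A. Proof of Theorem 1

Put $r=K+1$ and fix the alphabets. Let $\gamma<\infty$ be the supremum of $C$ over distributions of rank at most $r$ on these alphabets. Take such a distribution and ignore symbols of probability zero.

Among the rows $p_x\triangleq P_{Y|X=x}$, choose a basis $p_{x_1},p_{x_2},\dots$ of their span with maximum volume. Cramer's rule gives $p_x=\sum_i\alpha_i(x)p_{x_i}$ with $|\alpha_i(x)|\le1$. Summing over $y$ shows that $\sum_i\alpha_i(x)=1$.

Divide $[-1,1]$ into $4r$ equal intervals, and let $u(x)$ record the intervals that contain the $\alpha_i(x)$. Put $\mu_u(y)\triangleq\min_{x:u(x)=u}p_x(y)$. Then
$$\sum_y\big(p_x(y)-\mu_{u(x)}(y)\big)\le\frac1{2r}\sum_y\sum_ip_{x_i}(y)\le\frac12.$$

Let $U=u(X)$, and define a bit $Z$ by $\mathbb P\{Z=1,Y=y\mid X=x\}=\mu_{u(x)}(y)$. Then $\mathbb P\{Z=0\}\le1/2$. Given $U=u$ and $Z=1$, the variables $X,Y$ are independent. Given $U=u$ and $Z=0$, their distribution has rank at most $r$, because
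$$p_x-\mu_u=\sum_i\alpha_i(x)(p_{x_i}-\mu_u).$$

Let $W$ consist of $U$, $Z$, and an optimal auxiliary variable for the conditional distribution. This gives $C(X,Y)\le r\log(4r)+1+\gamma/2$. Taking the supremum proves the theorem. ∎

### B. Proof of Theorem 2

We may assume $\epsilon<1$. Apply Theorem 3 with $\epsilon/2$, and let
$$P_{X,Y}(x,y)=\frac{F(x+y)}{|V|^2\,\mathbb E[F]}.$$
The marginals are uniform. The Fourier expansion of $F$ gives the modal decomposition, whose features are characters up to sign. The density ratio is at most $1+2^{-11}$, so $I(X;Y)<10^{-3}$.

Suppose $X-W-Y$. The support of each $P_{X,Y|W=w}$ is a rectangle on which $F(x+y)>0$. One of its sides therefore has density below $2^{-K^{1-\epsilon/2}}$, and
$$H(X,Y|W)\le2\log|V|-K^{1-\epsilon/2}.$$
Since $H(X,Y)=2\log|V|-I(X;Y)$, we obtain $C(X,Y)\ge K^{1-\epsilon/2}-10^{-3}\ge K^{1-\epsilon}$. ∎

### C. Proof of Theorem 3

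Fix an integer $m\ge20$ with $22/(m+4)<\epsilon$. Let $g$ be a sufficiently large genus from Lemma 3. Implied constants may depend on $m$. Set
$$n=50g,\quad N=2g^3n^m,\quad T=g^{m-6},\quad \tau=g^{m-5},\quad \delta=2^{-g^{m-18}}.$$

We construct $F$ with $O(g^{m+3})$ nonzero Fourier coefficients, satisfying property 2, and satisfying property 3 for sets of density at least $\delta$. The theorem then follows by taking the largest available $g$ with $g^{m+4}\le K$.

#### 1) Codes

Choose $n$ rational places other than $P_\infty$. For $d<n$, identify $L(d)$ with its evaluation code in $\mathbb F^n$.

Choose distinct primes $k_1,\dots,k_m\in(6g,7g]$ and places $\mathfrak p_\ell$ of degree $k_\ell$. The tensor product of their residue fields is a field
$$\mathbb K\triangleq\bigotimes_{\ell=1}^m\mathbb F_{q^{k_\ell}},\qquad k\triangleq[\mathbb K:\mathbb F]>(6g)^m.$$
Let $\mathbb K_\ell$ be the subfield obtained by omitting factor $\ell$. Its degree is at least $g^{m-1}$.

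For $j\in[5]$, put $R_j\triangleq L(9gj)^{\otimes m}\subseteq\mathbb F^{n^m}$. These spaces are nested and contain the constants. Under coordinatewise multiplication, $R_iR_j\subseteq R_{i+j}$ for $i+j\le5$.

Extend evaluation at $\mathfrak p_\ell$ linearly from $L(45g)$ to $\mathbb F^n$. Let $M:\mathbb F^{n^m}\to\mathbb K$ be the tensor product of these maps. We need four properties.

**(C1)** We have $M(R_1)=\mathbb K$, and $M(AB)=M(A)M(B)$ for $A\in R_i$, $B\in R_j$ with $i+j\le5$. Fix a linear right inverse $\alpha\mapsto\tilde\alpha\in R_1$ of $M$.

**(C2)** The space $\ker M$ is spanned by vectors of weight at most $n$, because the kernel of a tensor product of maps is spanned by vectors supported on axis-parallel lines. No coordinate vanishes identically on $R_1\cap\ker M$. Indeed, by Lemma 3, an element of $L(9g)$ can vanish at $\mathfrak p_1$ and equal $1$ at any prescribed evaluation place.

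**(C3)** Nonzero words of the tensor code $R_5$ have weight at least $(5g)^m$. Also $R_5=\ker\mathsf H$, where $\mathsf H$ applies a parity-check matrix of $L(45g)$ to every axis-parallel line. Each column of $\mathsf H$ has weight at most $mn$.

**(C4)** There are linear maps $\varphi_\ell:\mathbb F^g\to\mathbb F_{q^{k_\ell}}$ and $\psi_\ell:\mathbb F_{q^{k_\ell}}\to\mathbb F^g$ such that $\psi_\ell(\varphi_\ell(a)\varphi_\ell(b))$ is the coordinatewise product of $a$ and $b$. To define $\varphi_\ell$, interpolate at $g$ rational places by an element of $L(3g)$ and evaluate it at $\mathfrak p_\ell$. The map $\psi_\ell$ exists because evaluation at $\mathfrak p_\ell$ is injective on $L(6g)$.

Each $\varphi_\ell$ is injective. With $\Omega\triangleq[g]^m$, we regard $\mathbb F^\Omega$ as a subspace of $\mathbb K$ through $\bigotimes_\ell\varphi_\ell$.

#### 2) Certificates

View $\mathbb F^N$ as $2g^3$ blocks of length $n^m$. Let $\mathbf R_j$ consist of the vectors whose blocks all lie in $R_j$. On $\mathcal Z\triangleq\mathbb F^N\times\mathbb F^{4T}\times\mathbb F^{4T}$, define
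$$\nu(v,u,u')\triangleq\operatorname{wt}(v)+\#\{j:\operatorname{Tr}u_j=\operatorname{Tr}u'_j=1\}.$$
We write $z=(v,u,u')$ throughout, and regard $\mathbb F^N$ as a subspace of $\mathcal Z$.

Circuits below are arithmetic circuits over $\mathbb F$, and their size counts gates, inputs and outputs. Since $\mathbb F$ is fixed, they simulate Boolean computation with constant overhead. Outputs occupy designated positions of $\Omega$, with zeros elsewhere.

**Lemma 6.** *There is a linear map $\mathsf S:\mathcal Z\to\mathbb F^\Omega$ that vanishes on $\mathbf R_5$ and is injective on $\{z:\operatorname{wt}(v)\le T\}$, such that $\mathcal S\triangleq\{\mathsf S(z):\nu(z)=T\}$ is the range of a circuit of size $o(g^m)$.*

*Proof.* Apply $\mathsf H$ to every block. Label each resulting check $i$ by its block, axis, line and row number. Regard these labels as distinct elements $a_i$ of an extension of $\mathbb F$ of degree $O(\log g)$. With $\Delta=2mnT$, put
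$$\mathsf S(z)\triangleq\Big(u,\ u',\ \big(\textstyle\sum_i(\mathsf Hv)_i\,a_i^j\big)_{0\le j<\Delta}\Big).$$
This has $o(g^m)$ coordinates over $\mathbb F$ and vanishes on $\mathbf R_5$.

Suppose $v,v'$ have weight at most $T$ and give the same sums. Then $\mathsf H(v+v')$ has weight at most $\Delta$, so it is zero by the Vandermonde determinant. By (C3), $v=v'$.

The circuit takes $u,u'$ and a list of $T$ position–value pairs describing $v$, with zero values allowed. It checks that the positions are valid and increasing and that $\nu(z)=T$. If a check fails, it outputs a fixed element of $\mathcal S$. Otherwise it expands each pair into its contributions to $\mathsf Hv$ by table lookup, using $O(g^3)$ gates per pair, and applies Lemma 5. The total size is $O(g^3T)=o(g^m)$. ∎

A *system* has unknowns $c_0,c_1,\dots$, each ranging over $\mathbb K$ or one of the $\mathbb K_\ell$. Each equation sets to zero a sum of *terms* of the form $\alpha$, $\alpha c_i$ or $\alpha c_ic_j$, with $\alpha\in\mathbb K$.

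**Lemma 7.** *There is a system $Q_1(c)=\dots=Q_d(c)=0$, with $O(g^2)$ terms and unknowns in total, that has a solution with $c_0=s$ if and only if $s\in\mathcal S$.*

*Proof.* A linear map $\Theta$ that acts only on tensor factor $\ell$ of $\mathbb K$ is $\mathbb K_\ell$-linear. Given a basis $(\theta_j)$ of $\mathbb K$ over $\mathbb K_\ell$, express $c'=\Theta(c)$ as
$$c=\sum_j\theta_jb_j,\qquad c'=\sum_j\Theta(\theta_j)b_j,$$
with new unknowns $b_j\in\mathbb K_\ell$. This uses $O(g)$ terms. By composition, so does any tensor product of $m$ linear maps.

Hence $O(g)$ terms express membership in $\mathbb F^\Omega$, a cyclic shift along one axis, or, by (C4), a coordinatewise product. A coordinate permutation along one axis is a sum of $g$ shifts, each multiplied coordinatewise by a constant $0/1$ vector. By Lemma 4, any coordinate permutation therefore needs only $O(g^2)$ terms.

Now take the circuit of Lemma 6. Give each gate three positions in $\Omega$, for its two arguments and its result, and give each input and output one position. A vector $y\in\mathbb F^\Omega$ describes a run exactly when two conditions hold:

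- It is invariant under a permutation whose cycles are the sets of positions that must carry equal values.
- It satisfies the gates. Together these form one coordinatewise quadratic identity, with constant coefficient vectors, in $y$ and two permuted copies of $y$.

Finally, set $c_0$ equal to the coordinatewise product of $y$ and the indicator of the outputs. In all we use $O(1)$ permutations and products. ∎

#### 3) The Function

Put $Q_0(c)\triangleq c_0$ and $Q\triangleq(Q_0,\dots,Q_d)$. Add zero terms to $Q_d$ until $Q$ has exactly $g^3$ terms. The map $\mathsf S$ was defined using only the number of blocks, so this construction is not circular.

The set $\mathcal T\triangleq\{M(y):\operatorname{wt}(y)\le T\}$ has size at most $(qn^m)^T$, so $|\mathcal T|^2<|\mathbb K|$. Choose $\rho\in\mathbb K$ that is not a quotient of two elements of $\mathcal T$. Then
$$\alpha\in\mathcal T\ \text{ and }\ \rho\alpha\in\mathcal T\quad\Longrightarrow\quad\alpha=0.\tag{1}$$

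Assign one block to each term of the $2d+2$ polynomials $(Q,\rho Q)$. Define $\mathbf M:\mathbb F^N\to\mathbb K^{2d+2}$ by summing $M$ over the blocks of each polynomial, and write $\mathbf Mz\triangleq\mathbf Mv$. We call the two blocks and the two components belonging to $Q_0,\rho Q_0$ the *link* blocks and components.

For each unknown $c_i$, introduce three variables $w_{i1},w_{i2},w_{i3}$ in the same field. Let $\mathcal W$ be the space of all these variables, and put
$$c_i(w)\triangleq w_{i1}w_{i2}+w_{i3},\qquad P_i\triangleq\tilde w_{i1}\tilde w_{i2}+\tilde w_{i3}\in R_2.$$
Define $\Phi(w)\in\mathbf R_5$ by placing $\tilde\alpha$, $\tilde\alpha P_i$ or $\tilde\alpha P_iP_j$ in the block of the term $\alpha$, $\alpha c_i$ or $\alpha c_ic_j$, respectively. By (C1),
$$\mathbf M\Phi(w)=\big(Q(c(w)),\ \rho Q(c(w))\big).\tag{2}$$

Let $\mathbf B\triangleq\mathbf R_4\cap\ker\mathbf M$. A superscript $0$ selects the vectors supported on the link blocks. For $A\in R_1$ and $B\in\mathbf R_4$, the product $AB$ multiplies every block of $B$ by $A$. With $p=16(9^m+1)$, put
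$$\mathcal U_1=\mathcal U_2\triangleq(R_1\times\mathbf B^0)^p,\qquad\mathcal U_3\triangleq R_1\times\mathbf B.$$
For $\omega_i\in\mathcal U_i$, let $\Psi_i(\omega_i)$ be the sum of the products $AB$ over its pairs $(A,B)$. It lies in $\mathbf R_5\cap\ker\mathbf M$.

Let $e_0=(1,0,\dots,0)\in\mathbb K^{d+1}$, and define the linear map
$$\Lambda(z)\triangleq\mathbf Mz+\big(\mathsf S(z)e_0,\ \rho\,\mathsf S(z)e_0\big).$$
It agrees with $\mathbf M$ on $\mathbf R_5$. Let $\mathcal G_0\triangleq\ker\Lambda$, and let $\mathcal G\supseteq\mathcal G_0$ be the common kernel of the non-link components of $\Lambda$. With $\mathcal U=\mathcal U_1\times\mathcal U_2\times\mathcal U_3$, set
$$V\triangleq\mathcal W\times\mathcal U\times\mathcal G_0,\qquad \bar V\triangleq\mathcal W\times\mathcal U\times\mathcal G,\qquad V^+\triangleq\mathcal W\times\mathcal U\times\mathcal Z.$$
We identify each factor with the corresponding subspace. On $V$, define
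$$F(w,\omega,\gamma)\triangleq\nu(z)-T,\qquad z=\gamma+\Phi(w)+\sum_{i=1}^3\Psi_i(\omega_i).\tag{3}$$

*Nonnegativity.* Suppose $\nu(z)\le T$, and write $c=c(w)$. Applying $\Lambda$ to $z$ and using (2) gives
$$\mathbf Mv=(\beta,\rho\beta),\qquad\beta=Q(c)+\mathsf S(z)e_0.$$
Every component of $\mathbf Mv$ lies in $\mathcal T$, so (1) forces $\beta=0$. Thus $c$ solves the system and $c_0=\mathsf S(z)$. By Lemma 7, $\mathsf S(z)\in\mathcal S$. The injectivity in Lemma 6 now gives $\nu(z)=T$. Hence $F\ge0$.

*Property 1.* Each coordinate of $z$ depends on at most $4p+9$ linear forms on $V$. So $F$ is a sum of $O(N)$ functions, each with $O(1)$ nonzero Fourier coefficients.

*Property 2.* Since $\mathbf B\subseteq\mathcal G_0$, (C2) shows that every coordinate of $v$ is uniform for a uniform input. Thus $\mathbb E[F]\ge(1-1/q)N-T$, while $\max F\le N+3T$. The property follows because $T=o(N)$.

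#### 4) Two Lemmas for Property 3

Put $\mathcal D\triangleq\{z\in\mathcal Z:\mathbf Mz=0\}\subseteq\mathcal G$ and $\mathcal E\triangleq\{z\in\mathcal D:\nu(z)=T\}$. Then
$$|\mathcal E|\le(qN)^Tq^{8T}=2^{O(T\log g)}.$$

**Lemma 8.** *Let $\eta=\delta^2/8$. All real functions $a_1,a_2$ on $\mathcal D$ satisfy*
$$(\mathbb E[a_1]\,\mathbb E[a_2])^2\le\eta^2\,\mathbb E[a_1^2]\,\mathbb E[a_2^2]+128\eta^{-2}\sum_{z\in\mathcal E}\mathbb E_x\big[a_1(x)^2a_2(x+z)^2\big].$$

*Proof.* We first claim that $\mathcal B_1+\mathcal B_2$ meets $\mathcal E$ whenever $\mathcal B_1,\mathcal B_2\subseteq\mathcal D$ have density at least $\delta^5$.

For each $i$, consider the vectors $v\in\ker\mathbf M$ over which the fiber of $\mathcal B_i$ has density at least $\delta^5/2$. These vectors have density at least $\delta^5/2$ in $\ker\mathbf M$.

The space $\ker\mathbf M$ is spanned by the vectors of (C2) in single blocks and by weight-two vectors joining blocks of the same polynomial. It therefore has a basis of vectors of weight at most $n$. Lemma 2, applied to coefficients in this basis, gives $v_1,v_2$ with dense fibers and
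$$\operatorname{wt}(v_1+v_2)=O\big(n\sqrt{N\log(1/\delta)}\big)=O(g^{m-13/2})\le T/2.$$

In the first fiber, fix $u_1'$ so that the allowed $u_1$ have density at least $\delta^5/2$. In the second, fix $u_2$ so that the allowed $u_2'$ have that density. The sets
$$\{j:\operatorname{Tr}(u_1+u_2)_j=1\},\qquad\{j:\operatorname{Tr}(u_1'+u_2')_j=1\}$$
then range independently over families of subsets of $[4T]$ of density $2^{-o(T)}$. By Lemma 1, some pair has intersection size exactly $T-\operatorname{wt}(v_1+v_2)$. This proves the claim.

For the inequality, we may assume that its left side exceeds $\eta^2\mathbb E[a_1^2]\mathbb E[a_2^2]$. Then $(\mathbb E[a_i])^2>\eta^2\mathbb E[a_i^2]$ for both $i$. By Cauchy–Schwarz, the sets $\mathcal B_i=\{|a_i|\ge|\mathbb E[a_i]|/2\}$ have density at least $\eta^2/4$.

By the claim, $\mathcal B_1\setminus(\mathcal B_2+\mathcal E)$ has density below $\delta^5\le\eta^2/8$. The sum over $\mathcal E$ is therefore at least $(\eta^2/8)(\mathbb E[a_1]\mathbb E[a_2])^2/16$. ∎

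For a functional $\xi$ and a subspace $\mathbf C\subseteq\mathbf R_4$, let $\operatorname{rk}(\xi;\mathbf C)$ be the rank of the bilinear form $(A,B)\mapsto\xi(AB)$ on $R_1\times\mathbf C$. This rank is subadditive in $\xi$.

**Lemma 9.** *Let $\lambda$ denote a linear functional on $\mathbb K^{2d+2}$.*

*(a) If $\lambda\ne0$, then $\operatorname{rk}(\lambda\mathbf M;\mathbf R_4)=k$.*

*(b) If $\xi$ is a functional on $\mathbb F^N$ with $\operatorname{rk}(\xi;\mathbf B)<k$, then $\operatorname{rk}(\xi+\lambda\mathbf M;\mathbf R_4)\le\operatorname{rk}(\xi;\mathbf B)$ for some $\lambda$.*

*Both statements also hold for $\mathbf R_4^0$ and $\mathbf B^0$, with $\lambda$ involving only the link components.*

*Proof.* We have $\lambda\mathbf M(AB)=\lambda(M(A)\,\mathbf MB)$, and $\mathbf M$ maps $\mathbf R_1$ onto $\mathbb K^{2d+2}$. For $\lambda\ne0$, the left kernel of this form is thus $R_1\cap\ker M$, which has codimension $k$. This proves (a).

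For (b), let $\mathcal N\subseteq R_1$ be the left kernel of the form on $R_1\times\mathbf B$. Its codimension is below $k$, so it contains some $A_0$ with $M(A_0)\ne0$. The functional $B\mapsto\xi(A_0B)$ on $\mathbf R_4$ vanishes on $\mathbf B$, so it equals $\lambda\mathbf M(A_0B)$ for some $\lambda$. Hence $\xi'=\xi+\lambda\mathbf M$ vanishes on both $A_0\mathbf R_4$ and $\mathcal N\mathbf B$.

Given $A\in\mathcal N$ and $B\in\mathbf R_4$, choose $B'\in\mathbf R_1$ with $B+A_0B'\in\mathbf B$. Then
$$AB=A(B+A_0B')+A_0(AB'),$$
so $\xi'(AB)=0$. This proves (b). The same arguments apply to the link blocks alone. ∎

#### 5) Proof of Property 3

Suppose $\mathcal A_1,\mathcal A_2\subseteq V$ have density at least $\delta$, and $F>0$ on $\mathcal A_1+\mathcal A_2$. We smooth their indicators, extend the resulting functions to $\bar V$, and obtain a contradiction with Lemma 8.

*Step 1: smoothing.* Let $\Gamma_i$ be the distribution of $\omega_i+\Psi_i(\omega_i)\in V$ for uniform $\omega_i\in\mathcal U_i$. In its Fourier coefficient, averaging over a variable $B$ gives zero unless the corresponding $A$ lies in one coset of the left kernel. Hence
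$$|\hat\Gamma_1(\zeta)|,\ |\hat\Gamma_2(\zeta)|\le q^{-p\operatorname{rk}(\zeta;\mathbf B^0)},\qquad|\hat\Gamma_3(\zeta)|\le q^{-\operatorname{rk}(\zeta;\mathbf B)}.\tag{4}$$

For a solution $c$ of the system, let $\Pi_c$ be the distribution of $w+\Phi(w)$, with $w$ uniform subject to $c(w)=c$. By (2), it is supported on $\bar V$.

For each $z\in\mathcal E$, choose a solution $c^z$ with $c^z_0=\mathsf S(z)$. By (2) and (3), the translate by $z$ of $\Gamma_1*\Gamma_2*\Gamma_3*\Pi_{c^z}$ is supported on zeros of $F$ in $V$.

Define $a_i(x)\triangleq\mathbb P_{h\sim\Gamma_i}\{x+h\in\mathcal A_i\}$ for $i=1,2$. Our assumption gives
$$a_1(x)\,a_2(x+h+z)=0\tag{5}$$
for all $x\in V$, $z\in\mathcal E$ and $h\in\operatorname{supp}(\Gamma_3*\Pi_{c^z})$. Here $h+z\in V$.

*Step 2: truncation.* Call a functional $\zeta$ on $V$ *light* if $\operatorname{rk}(\zeta;\mathbf B^0)\le k/8$. Let $a_i'$ be the light part of the Fourier expansion of $a_i$. By (4) and Parseval's identity, $\|a_i-a_i'\|_2\le q^{-pk/8}$.

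Lightness depends only on the restriction of $\zeta$ to the span of $R_1\mathbf B^0$, a space of dimension at most $2n^m$. The part of $a_i$ with a given restriction is a signed average of translates of $a_i$, so it is bounded by $1$. Thus $\|a_i-a_i'\|_\infty\le q^{2n^m}$. Since $n^m\le9^mk$, the two bounds give
$$\|a_i-a_i'\|_4\le q^{n^m-pk/16}\le q^{-k}.$$
In particular, $\|a_i'\|_4\le2$. For $h,z$ as in (5), Hölder's inequality gives
$$\mathbb E_{x\in V}\big[a_1'(x)^2a_2'(x+h+z)^2\big]\le9q^{-2k}.\tag{6}$$

*Step 3: extension.* Every light $\zeta$ has an extension $\bar\zeta$ to $\bar V$ with $\operatorname{rk}(\bar\zeta;\mathbf R_4^0)\le k/8$. To obtain it, extend $\zeta$ arbitrarily to $V^+$ and add $\lambda\Lambda$, with $\lambda$ given by the link version of Lemma 9(b). This works because $\Lambda$ vanishes on $\mathcal G_0$ and equals $\mathbf M$ on $\mathbf R_5$.

Let $\Xi$ be the set of functionals $\xi$ on $\bar V$ with $\operatorname{rk}(\xi;\mathbf R_4^0)\le k/4$. Two functionals on $\bar V$ that agree on $V$ differ by some $\lambda\Lambda$ involving only link components. By Lemma 9(a), distinct members of $\Xi$ therefore have distinct restrictions to $V$. In particular, $\bar0=0$.

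On $\bar V$, define
$$\bar a_i\triangleq\sum_{\zeta\text{ light}}\hat a_i(\zeta)\,\chi\circ\bar\zeta,\qquad J(h)\triangleq\mathbb E_{x\in\bar V}\big[\bar a_1(x)^2\bar a_2(x+h)^2\big].$$
The function $\bar a_i^2$ has spectrum in $\Xi$ and restricts to $(a_i')^2$ on $V$. These two functions thus have the same Fourier coefficients. It follows that
$$\|\bar a_i\|_4\le2,\qquad\operatorname{supp}\hat J\subseteq\Xi,\qquad\sum_\xi|\hat J(\xi)|\le16.\tag{7}$$
It also follows that $J(h+z)$ equals the left side of (6), so
$$\mathbb E_{h\sim\Gamma_3*\Pi_{c^z}}[J(h+z)]\le9q^{-2k}\qquad(z\in\mathcal E).\tag{8}$$

*Step 4: removing the dependence on the certificate.* On the set $\{w_1w_2+w_3=\text{const}\}$ over a finite field, a nontrivial character has mean either zero or of modulus one over the field size. This follows by eliminating $w_3$ and averaging over $w_2$. Taking products over the unknowns, every nonzero functional $\zeta$ on $\mathcal W$ satisfies
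$$\big|\mathbb E[\chi(\zeta(w))\mid c(w)=c]\big|\le q^{-g^{m-1}}.\tag{9}$$

We claim that, for $\xi\in\Xi$ and any two solutions $c,c'$,
$$|\hat\Gamma_3(\xi)|\cdot|\hat\Pi_c(\xi)-\hat\Pi_{c'}(\xi)|\le2q^{-\tau}.\tag{10}$$
If $\operatorname{rk}(\xi;\mathbf B)>\tau$, this follows from (4). Otherwise, extend $\xi$ to $V^+$ and take $\lambda$ from Lemma 9(b). Since
$$\operatorname{rk}(\lambda\mathbf M;\mathbf R_4^0)\le k/4+\tau<k,$$
the link part of $\lambda$ is zero. So $\lambda\mathbf M$ vanishes on $\mathcal G$, and we may choose the extension to satisfy $\operatorname{rk}(\xi;\mathbf R_4)\le\tau$.

Changing one $\tilde w_{ij}$ by $A\in R_1$ changes the expression for $\Phi$ by an element of $A\mathbf R_4$. Hence $\xi(\Phi(w))$ depends on each $\tilde w_{ij}$ only modulo a subspace of codimension at most $\tau$. It thus depends on at most $3g^3\tau=3g^{m-2}$ linear forms of $w$.

The Fourier coefficients of $w\mapsto\chi(\xi(w+\Phi(w)))$ therefore have absolute sum at most $q^{3g^{m-2}}$. By (9), $\hat\Pi_c(\xi)$ is within $q^{3g^{m-2}-g^{m-1}}\le q^{-\tau}$ of a number independent of $c$. This proves (10).

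Fix one solution $c^*$, and from now on let $h\sim\Gamma_3*\Pi_{c^*}$. Equations (7), (8) and (10) give
$$\mathbb E_h[J(h+z)]\le9q^{-2k}+32q^{-\tau}\le41q^{-\tau}\qquad(z\in\mathcal E).\tag{11}$$

*Step 5: the contradiction.* For $x\in\bar V$, put $b_i(x)\triangleq\mathbb E_{y\in\mathcal D}[\bar a_i(x+y)]$. Then
$$\mathbb E_{x,h}[b_1(x)b_2(x+h)]=\sum_{\substack{\zeta\text{ light}\\ \bar\zeta|_{\mathcal D}=0}}\hat 1_{\mathcal A_1}(\zeta)\,\hat 1_{\mathcal A_2}(\zeta)\,\hat\Pi_{c^*}(\bar\zeta)\prod_{i=1}^3\hat\Gamma_i(\zeta).$$

The space $\mathcal D$ is the kernel in $\mathcal G$ of the link components of $\mathbf M$. Each $\bar\zeta$ in the sum therefore equals some $\lambda\mathbf M$ on $\mathcal G$, with $\lambda$ involving only those components. Lemma 9(a) forces $\lambda=0$.

The summand then vanishes unless $\zeta$ is also zero on $\mathcal U$. If such a $\zeta$ is nonzero on $\mathcal W$, then (9) bounds $\hat\Pi_{c^*}(\bar\zeta)$. The term $\zeta=0$ is at least $\delta^2$, and $\sum_\zeta|\hat1_{\mathcal A_1}(\zeta)\hat1_{\mathcal A_2}(\zeta)|\le1$. Hence
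$$\mathbb E_{x,h}[b_1(x)b_2(x+h)]\ge\delta^2-q^{-g^{m-1}}\ge\tfrac34\delta^2.\tag{12}$$

Apply Lemma 8 to the functions $y\mapsto\bar a_1(x+y)$ and $y\mapsto\bar a_2(x+h+y)$ on $\mathcal D$, and average over $x$ and $h$. Jensen's inequality and (12) bound the left side from below. Cauchy–Schwarz, (7) and (11) bound the right side from above. We obtain
$$\tfrac9{16}\delta^4\le16\eta^2+128\cdot41\,\eta^{-2}\,|\mathcal E|\,q^{-\tau}.$$

The first term on the right equals $\delta^4/4$. The second is $o(\delta^4)$, because $\log|\mathcal E|=O(T\log g)$, $\log(1/\delta)\le T$ and $\tau=gT$. For large $g$ this is a contradiction, which proves property 3. ∎
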